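# Critical Exponents for Complex Stochastic Gradient Descent in the Hardy Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alpay and Battaglia showed that the standard guarantees for Stochastic Gradient Descent (SGD) carry over from real to complex parameters, and they observed that complex SGD reproduces a Blaschke product on the unit circle. We determine how far such guarantees extend to boundary values. The exact solution of kernel regression in the Hardy space is bounded in $H^p$, independently of the sample, for every $2<p<\infty$. With a small step size, the same is true of the SGD iterates when the sample points are real. For complex sample points it is true if and only if $p<4$. We construct one sampling distribution under which, for every finite Blaschke product and every step size in $(0,2)$, SGD almost surely converges in $H^2$ and is unbounded in every $H^p$ with $p>4$. For the mean of SGD on the kernel coefficients, the critical exponents are $4$ for real points and $8/3$ for complex points.

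## 1. Introduction

Convergence results for SGD in a reproducing kernel Hilbert space usually control the loss or a Hilbert norm of the error. At this level there is no difference between real and complex parameters: Alpay and Battaglia [1] obtain the classical bounds in the complex setting with the same constants.

One of their applications is the recovery of a Blaschke product in the Hardy space, where they judge the reconstruction by its values and modulus on the unit circle. The space $H^2$ controls only the mean square of these values. For a fixed finite sample all norms are equivalent on the span of the kernels, but the constants depend on the points. This raises the question of which boundary norms admit a guarantee that does not depend on the sample.

We answer this question on the scale of $H^p$ spaces. The answer is different for real and complex data. The obstruction comes from the gradient iteration, since the exact minimizer is stable for every exponent considered.

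## 2. Notation

We write $\mathbb D$ for the unit disk, $\|\cdot\|_p$ for the normalized $L^p$ norm on the unit circle, and $P_+$ for the Riesz projection. Throughout, $2<p<\infty$. Inner products, adjoints and unmarked operator norms refer to $H^2$. For $a\in\mathbb D$, let
$$k_a(z)=\frac1{1-\bar az},\qquad \kappa_a=(1-|a|^2)k_a,\qquad P_ag=g(a)\kappa_a .$$
Thus $P_a$ is the orthogonal projection onto $\mathbb Ck_a$. For a finite positive measure $\sigma$ on $\mathbb D$, let
$$T_\sigma=\int P_a\,d\sigma(a),\qquad\text{so that}\qquad \langle T_\sigma g,g\rangle=\int(1-|a|^2)|g(a)|^2\,d\sigma(a).$$
A sample or a measure is called *real* if it is carried by $(-1,1)$.

## 3. Background

### 3.1. Classical SGD

The Kaczmarz method with independent, identically distributed samples converges almost surely in any separable Hilbert space [11]. Rates for noiseless SGD appear in [2], with recent last-iterate improvements in [5, 16]. The mean iterate is a spectral filter applied to the target, which is the basis of the directional bias formulas in [18, 1]. These results use only the Hilbert structure and do not give sample-independent bounds in $H^p$.

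### 3.2. Toeplitz Operators

The $H^p$ spectrum of a Toeplitz operator with a discontinuous symbol contains circular arcs that depend on $p$. This goes back to Widom [19] and to Gohberg and Krupnik; see [3], which also treats sectorial symbols. For the indicator of a half circle, these arcs enter the left half-plane when $p>4$. This classical fact is the mechanism behind our lower bounds. What we add is a matching upper bound for every sampling measure inside the disk, and the passage to the random iterates in both directions.

### 3.3. Kernel Regression

Given $f\in H^2$, points $a_1,\dots,a_n$ and $\lambda>0$, let $f^\lambda$ minimize
$$\sum_{i=1}^n|g(a_i)-f(a_i)|^2+\lambda\|g\|_2^2$$
over $g\in H^2$. Then $f^\lambda=W(W+\lambda)^{-1}f$, where $Wg=\sum_ig(a_i)k_{a_i}$.

For exact interpolation the error is $BP_+(\bar Bf)$, with $B$ the Blaschke product of the sample, so its $H^p$ stability is well known [4]. For another kernel, an $L^\infty$ bound for the population ridge operator is proved in [9] under conditions on the sampling density.

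## 4. Contributions

Section 5 gives the exact range of $p$ for which each method is bounded on $H^p$, uniformly in the sample and in time, when the step size is small.

| Method | Real sample | Complex sample |
|---|---|---|
| Exact minimizer (Theorem 1) | $p<\infty$ | $p<\infty$ |
| SGD on the function (Theorem 2) | $p<\infty$ | $p<4$ |
| Mean of SGD on the coefficients (Theorem 3) | $p<4$ | $p<8/3$ |

Section 6 shows that the failure above $p=4$ occurs for Blaschke products. It can be almost sure (Theorem 4), and it can be exponentially large in the number of points (Theorem 5).

Appendix A states the classical results we use. The proofs are in Appendices B, C and D.

## 5. Complex SGD on the Unit Circle

### 5.1. Problem Setup

Let $f\in H^2$ be the target, and let $a_0,a_1,\dots$ be independent with law $\mu$ on $\mathbb D$. The loss $\frac12(1-|a|^2)|g(a)-f(a)|^2$ is convex and $1$-smooth, and its complex gradient is $P_a(g-f)$. Complex SGD is therefore
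$$f_0=0,\qquad f_{t+1}=f_t+\eta\,\big(f(a_t)-f_t(a_t)\big)\,\kappa_{a_t}.\tag{1}$$
For $\eta=1$ this is the random Kaczmarz method. We denote by $f_\infty$ the function of least $H^2$ norm that agrees with $f$ $\mu$-almost everywhere.

One may instead iterate on the coefficients, as in [1]. Let $K=(k_{a_j}(a_i))_{i,j\le n}$, let $A=K+\lambda I$ have rows $A_i$, and put $w_i=f(a_i)$. Without row normalization, complex SGD for $\frac12\|A\alpha-w\|^2$ is
$$\alpha^{(0)}=0,\qquad\alpha^{(t+1)}=\alpha^{(t)}-\eta n\,(A_i\alpha^{(t)}-w_i)A_i^*,\qquad g_t=\sum_j\alpha_j^{(t)}k_{a_j},\tag{2}$$
where $i$ is drawn uniformly at each step. Its smoothness constant is $L=n\max_i\|A_i\|^2\ge\|A\|_F^2$.

### 5.2. Complex SGD Results

The constants $C_p$ and $\eta_p>0$ below depend only on $p$. The first result says that the regression problem itself has no critical exponent.

**Theorem 1 (Stability of Kernel Regression).** *For every sample, every $\lambda>0$ and every $f\in H^p$, we have $\|f^\lambda\|_p\le C_p\|f\|_p$.*

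Our main result says that SGD does have one.

**Theorem 2 (Critical Exponent of Complex SGD).**

*(i) Suppose that $p<4$ or that $\mu$ is real. For $0<\eta\le\eta_p$ and $f\in H^p$, the iterates (1) satisfy*
$$\sup_t\mathbb E\|f_t\|_p^p\le C_p\|f\|_p^p\qquad\text{and}\qquad\mathbb E\|f_t-f_\infty\|_p^p\to0 .$$

*(ii) If $p\ge4$, then for every $\eta\in(0,2)$ the ratio $\|\mathbb Ef_t\|_p/\|f\|_p$ is unbounded as $t$, $f$ and $\mu$ vary. This holds even among uniform measures on finite sets.*

The objective behind (2) squares the Gram matrix, and this lowers both thresholds.

**Theorem 3 (Critical Exponents in Coefficient Space).** *Let $p_*=4$ for the class of real samples and $p_*=8/3$ for the class of all samples.*

*(i) If $p<p_*$ and $0<\eta\le\eta_p/L$, then the iterates (2) satisfy $\sup_t\|\mathbb Eg_t\|_p\le C_p\|f\|_p$.*

*(ii) Let $p\ge p_*$. Fix $\lambda>0$ and any rule that assigns a step size $\eta\in(0,1/L]$ to each sample. Then $\|\mathbb Eg_t\|_p/\|f\|_p$ is unbounded as $t$, $f$ and the sample in the class vary.*

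By Jensen's inequality, the lower bounds also apply to $\mathbb E\|f_t\|_p$ and $\mathbb E\|g_t\|_p$.

## 6. Applications to Blaschke Products

A Blaschke product has modulus one on the circle, so one might hope that it avoids the worst case. The next theorem shows that it does not.

**Theorem 4 (Almost Sure Divergence).** *There is a discrete probability measure $\mu$ on $\mathbb D$ with the following property. For every finite Blaschke product $f$ and every $\eta\in(0,2)$, the iterates (1) almost surely satisfy*
$$\|f_t-f\|_2\to0\qquad\text{and}\qquad\sup_t\|f_t\|_p=\infty\quad\text{for all }p>4 .$$
*In particular, the boundary modulus of the iterates is unbounded.*

On a finite sample the growth is transient, but it can be exponential. By Theorem 1, the exact minimizers for the same samples stay bounded.

**Theorem 5 (Exponential Overshoot).** *Let $p>4$ and $0\ne f\in H^p$. There is $c>0$ such that for every large $n$, the uniform measure on some set of $n$ points gives*
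$$\max_{t\le\lceil n^2/\eta\rceil}\|\mathbb Ef_t\|_p\ge e^{cn}\qquad\text{for all }\eta\in(0,2).$$

Two questions remain open. Our upper bounds need a small step size, so we do not decide the range $2<p<4$ for $\eta=1$. Also, Theorem 3(i) controls the mean of (2) but not its fluctuations.

## Appendix A. Analytic Background

In Appendices A to C, the letter $C$ denotes constants that depend only on the exponents and angles involved.

**(A1) M. Riesz and Marcinkiewicz–Zygmund [7].** The projection $P_+$ is bounded on $L^r$ for $1<r<\infty$. If $\Lambda$ is bounded from $H^p$ or $L^p$ to a Hilbert-valued $L^p$ space, then for $q\in\{2,p\}$,
$$\Big\|\Big(\int|\Lambda g_a|^q\,d\sigma(a)\Big)^{1/q}\Big\|_p\le C\|\Lambda\|\,\Big\|\Big(\int|g_a|^q\,d\sigma(a)\Big)^{1/q}\Big\|_p .$$
For $q=2$ this follows from Khintchine's inequality, and for $q=p$ from Fubini's theorem.

**(A2) Carleson's embedding [6].** Let $1<r<\infty$, and extend $0\le u\in L^r$ to $\mathbb D$ by its Poisson integral. Then
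$$\int(1-|a|^2)u(a)^r\,d\sigma(a)\le C\|T_\sigma\|\,\|u\|_r^r .$$
By subharmonicity, the same holds with $u(a)$ replaced by $|G(a)|$ for a Hilbert-valued $H^r$ function $G$. Hölder's inequality and duality then give $\|T_\sigma\|_{p\to p}\le C\|T_\sigma\|$.

**(A3) Testing on the support [13].** If $\sigma$ has finite support, then
$$\|T_\sigma\|\le C\max_{a\in\operatorname{supp}\sigma}\int\operatorname{tr}(P_aP_b)\,d\sigma(b),\qquad \operatorname{tr}(P_aP_b)=\frac{(1-|a|^2)(1-|b|^2)}{|1-\bar ab|^2}.$$

**(A4) Burkholder–Rosenthal [14].** Let $\xi_j$ be Hilbert-valued martingale differences, and let $\mathbb E_j$ be the expectation conditional on the steps before $j$. Then
$$\mathbb E\Big|\sum_j\xi_j\Big|^p\le C\sum_{q\in\{2,p\}}\mathbb E\Big(\sum_j\mathbb E_j|\xi_j|^q\Big)^{p/q}.$$

**(A5) Stein interpolation [7].** Let $U(w)$ be a holomorphic family of operators on $L^2$, of norm at most $C_0$ on the strip $0\le\operatorname{Re}w\le1$. If $\|U(w)\|_{r\to r}\le C_0$ for $\operatorname{Re}w=0$, then $\|U(\vartheta)\|_{p\to p}\le C_0$, where $1/p=(1-\vartheta)/r+\vartheta/2$.

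**(A6) Hörmander [8].** If $\phi\in C^2(\mathbb R)$ is real and the Fourier multipliers $e^{i\rho\phi}$, $\rho>0$, are uniformly bounded on $L^p(\mathbb R)$, then $\phi$ is affine.

## Appendix B. Proofs for the Minimizer and the Mean

### B.1. A Formula for the Resolvent

Let $M_z$ be multiplication by $z$. Call a bounded operator $Q\ge0$ *shift-decreasing* if $M_z^*QM_z\le Q$. These operators form a convex cone that contains $I$ and every $T_\sigma$, including $W$.

If $\sigma$ is real, then $T_\sigma M_z=M_z^*T_\sigma$, and hence $\|T_\sigma M_zg\|_2\le\|T_\sigma g\|_2$. So for real $\sigma$ the square $T_\sigma^2$ is shift-decreasing too. This accounts for the difference between real and complex samples.

The next lemma uses the standard kernel factorization from theorems of Beurling type.

**Lemma 1.** *Let $Q$ be shift-decreasing, $R=(I+Q)^{-1}$, and $\beta(a)=\operatorname{tr}(RP_a)\in[0,1]$. Then*
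$$|R\kappa_a|\le\beta(a)^{1/2}|\kappa_a|\quad\text{pointwise}.\tag{3}$$
*For each $g\in H^p$ there is an $\ell^2$-valued $H^p$ function $G$ with*
$$\|G\|_p\le C\|g\|_p,\qquad|(Rg)(a)|\le\beta(a)^{1/2}|G(a)|\quad(a\in\mathbb D).\tag{4}$$
*In particular, $\|R\|_{p\to p}\le C$.*

*Proof.* By hypothesis, $R^{-1/2}M_zR^{1/2}$ is a contraction. So is its adjoint, which means that $D=R-M_zRM_z^*\ge0$. Put $\psi_j=D^{1/2}z^j$ for $j\ge0$. Computing $\langle Dk_a,k_z\rangle$ with $M_z^*k_a=\bar ak_a$ gives
$$(Rk_a)(z)=k_a(z)\sum_j\psi_j(z)\overline{\psi_j(a)} .$$
At $z=a$ this shows that $\sum_j|\psi_j(a)|^2=\beta(a)\le1$, and (3) follows by Cauchy–Schwarz.

Since $P_+(\bar\psi_jk_a)=\overline{\psi_j(a)}k_a$, we have
$$Rg=\sum_j\psi_jP_+(\bar\psi_jg)$$
when $g$ is a kernel. Both sides are bounded on $H^2$, so the identity holds for all $g$. Take $G=(P_+(\bar\psi_jg))_j$. Then (4) follows from (A1) and Cauchy–Schwarz. ∎

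*Proof of Theorem 1.* Apply Lemma 1 to $f-f^\lambda=(I+W/\lambda)^{-1}f$. ∎

### B.2. From Resolvents to Powers

We use Stein's interpolation method for semigroups [17].

**Lemma 2.** *Let $Q\ge0$ and $0\le\phi_0<\pi$. Suppose that for every $r\in(2,\infty)$ we have $\|(I+sQ)^{-1}\|_{r\to r}\le C_r$ on the rays $\arg s=\pm\phi_0$. Then $\|(I+sQ)^{-1}\|_{p\to p}\le C$ on the rays $\arg s=\pm\phi$ whenever*
$$\phi_0\le\phi<\phi_0+\tfrac2p(\pi-\phi_0).$$

*Proof.* In (A5), $\vartheta\to2/p$ as $r\to\infty$. So for large $r$ there is $\phi_1\in[\phi_0,\pi)$ with $\phi=(1-\vartheta)\phi_0+\vartheta\phi_1$. For $\rho>0$, apply (A5) to
$$U(w)=\big(I+\rho e^{\pm i((1-w)\phi_0+w\phi_1)}Q\big)^{-1}P_+ .$$
By the spectral theorem, its $L^2$ norm on the strip is bounded in terms of $\phi_1$ alone. ∎

**Lemma 3.** *Consider the following cases:*

- *(a) $Y=\eta T_\mu$ and $p<4$;*
- *(b) $Y=\eta T_\mu$ and $\mu$ is real;*
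- *(c) $Y=\eta(W+\lambda)^2$, the sample is real, and $p<4$;*
- *(d) $Y=\eta(W+\lambda)^2$ and $p<8/3$.*

*In each case, if $\|Y\|\le\eta_p$, then for all integers $t\ge1$ the operators*
$$R_t=(I+tY)^{-1},\qquad U_t=(I-Y)^{t-1}(I+tY)^2$$
*have norm at most $C$ on $H^p$. Hence so does $(I-Y)^{t-1}=R_tU_tR_t$.*

*Proof.* We first show that $\|(I+sY)^{-1}\|_{p\to p}\le C$ for $s>0$ and on the rays $\arg s=\pm\phi$, for some $\phi=\phi(p)\in(\pi/2,\pi)$.

In cases (a) and (c), $Y$ is shift-decreasing. Lemmas 1 and 2 allow every $\phi<2\pi/p$, and $2\pi/p>\pi/2$.

In case (b), put $X=\rho Y$ with $\rho>0$. By Lemma 1, both $E=(I+X)^{-1}$ and $F=(I+X^2)^{-1}$ are uniformly bounded on every $H^r$, $2<r<\infty$. So is
$$(I\pm iX)^{-1}=F\mp i(E+F-2EF).$$
Now apply Lemma 2 with $\phi_0=\pi/2$.

In case (d), $X=Y^{1/2}$ is shift-decreasing, and $I+sY=(I+i\sqrt sX)(I-i\sqrt sX)$. The arguments of $\pm i\sqrt s$ have modulus at most $(\pi+\phi)/2$. Since $p<8/3$, this is less than $2\pi/p$ when $\phi$ is close to $\pi/2$. Lemmas 1 and 2 apply to both factors.

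It remains to bound $U_t$. Let $\omega=\pi-\phi$ and $\Sigma=\{x:|\arg x|\le\omega,\ |x|\le\cos\omega\}$. We have just shown that $\|(x-Y)^{-1}\|_{p\to p}\le C/|x|$ on the straight sides of $\Sigma$. By (A2), $\|Y\|_{p\to p}\le C\|Y\|$. So for small $\eta_p$ the Neumann series gives the same bound on the circular side.

On $\Sigma$ we have $|1-x|^2\le1-|x|\cos\omega$. Therefore
$$h(x)=(1-x)^{t-1}(1+tx)^2-(1+tx)^{-1}$$
satisfies $|h(x)|\le C\min(t|x|,1/(t|x|))$ there. Since $h(0)=0$, Cauchy's formula and the spectral theorem give
$$U_t-R_t=\frac1{2\pi i}\int_{\partial\Sigma}h(x)(x-Y)^{-1}\,dx .$$
The norm of this operator on $H^p$ is at most $C\int_{\partial\Sigma}|h(x)|\,|dx|/|x|\le C$. ∎

*Proof of Theorem 3(i).* Let $V\alpha=\sum_j\alpha_jk_{a_j}$, so that $K=V^*V$, $W=VV^*$ and $w=V^*f$. Taking expectations in (2) gives $\mathbb E\alpha^{(t)}=[I-(I-\eta A^2)^t]A^{-1}w$. Hence
$$\mathbb Eg_t=\big[I-(I-\eta(W+\lambda)^2)^t\big]f^\lambda .\tag{5}$$
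Since $\|W+\lambda\|^2=\|A\|^2\le L$, Lemma 3 and Theorem 1 apply. ∎

## Appendix C. SGD Proofs

### C.1. A Carleson Estimate for Leverage Scores

The noise in (1) enters along the kernels $\kappa_a$, and (3) says that it is damped by the factor $\beta(a)^{1/2}$. The next lemma shows that this damping compensates for any clustering of the sample. The proof combines two known devices: the representation of a ridge inverse as a determinantal average [12], and exponential weights of the kind used by Jones [10].

**Lemma 4.** *Let $\sigma$ be any finite positive measure on $\mathbb D$, and let $\beta(a)=\operatorname{tr}((I+T_\sigma)^{-1}P_a)$. Then $\|T_{\beta^r\sigma}\|\le C_r$ for every $r>1$.*

*Proof.* For a finite tuple $X$ of points, let $B_X$ be its Blaschke product and $\Delta(X)$ the Gram determinant of its normalized kernels. If the points are distinct, the orthogonal complement of these kernels is $B_XH^2$. Hence
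$$\Delta(X,a)=\Delta(X)|B_X(a)|^2 .\tag{6}$$
If a point is repeated, both sides vanish.

Fredholm's expansion reads
$$Z:=\det(I+T_\sigma)=\sum_{n\ge0}\frac1{n!}\int\Delta\,d\sigma^n .$$
Let $X$ be the random tuple whose law on $\mathbb D^n$ is $\Delta\,d\sigma^n/(n!\,Z)$. Applying the expansion to $\sigma+\delta_a$ and using (6) gives
$$Z(1+\beta(a))=\det(I+T_\sigma+P_a)=Z+Z\,\mathbb E|B_X(a)|^2 .$$
So $\beta(a)=\mathbb E|B_X(a)|^2$. By Jensen's inequality, (6), and the symmetry of $\Delta$,
$$T_{\beta^r\sigma}\le\int\mathbb E|B_X(a)|^{2r}P_a\,d\sigma(a)=\mathbb E\sum_{a\in X}|B_{X\setminus a}(a)|^{2(r-1)}P_a .$$

We bound the last sum for each fixed $X$. Let $\rho(a)=\sum_{b\in X}\operatorname{tr}(P_aP_b)\ge1$. Then
$$|B_{X\setminus a}(a)|^2=\prod_{b\ne a}\big(1-\operatorname{tr}(P_aP_b)\big)\le e^{1-\rho(a)} .$$
By (A3), the sum of $P_a$ over the points with $j\le\rho(a)<j+1$ has norm at most $C(j+1)$. The whole sum thus has norm at most $C\sum_{j\ge1}(j+1)e^{-(r-1)(j-1)}$. ∎

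### C.2. Boundedness of the Iterates

Assume the hypotheses of Theorem 2(i), with $\eta\le1$ and $\|f\|_p=1$. Write $T=T_\mu$, $S=I-\eta T$ and $e_t=f-f_t$. Then $e_{t+1}=(I-\eta P_{a_t})e_t$, so
$$e_t=S^tf-\eta\sum_{j=0}^{t-1}S^{t-1-j}(P_{a_j}-T)e_j .\tag{7}$$

Let $R_s$ and $U_s$ be as in Lemma 3, and put $\beta_s(a)=\operatorname{tr}(R_sP_a)$. Lemma 4 with $\sigma=s\eta\mu$ gives $\|T_{\beta_s^r\mu}\|\le C_r/(s\eta)$. By Hölder's inequality with exponents $1/(1-\theta)$ and $1/\theta$,
$$\|T_{\eta\tau\beta_\tau\beta_s\mu}\|\le C_\theta(\tau/s)^\theta\qquad(\tau,s\ge1,\ 0<\theta<1).\tag{8}$$

For integers $\tau\ge1$ and $q\in\{2,p\}$, define the seminorms
$$N_{\tau,q}(g)=\Big\|\Big(\eta\tau\int\beta_\tau(a)|P_ag|^q\,d\mu(a)\Big)^{1/q}\Big\|_p .$$
Put $\delta=1/(2p)$ and $d(x)=\min(x,1/x)^{\delta/2}$.

**Lemma 5.** *We have $N_{\tau,q}(R_sg)\le C(\tau/s)^\delta\,d(\tau/s)\,\|g\|_p$.*

*Proof.* On the circle, $|\kappa_a|\le2$ and $|\kappa_a|^2=(1-|a|^2)\mathcal P_a$, where $\mathcal P_a$ is the Poisson kernel. By (4) and $\beta_s\le1$,
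$$|P_aR_sg|^q\le C\beta_s(a)|G(a)|^q(1-|a|^2)\mathcal P_a .$$
Let $\sigma=\eta\tau\beta_\tau\beta_s\mu$. By duality,
$$N_{\tau,q}(R_sg)^q\le C\sup_u\int(1-|a|^2)|G(a)|^qu(a)\,d\sigma(a).$$
Here $u\ge0$ ranges over the unit ball of $L^{p/(p-2)}$ if $q=2$, and $u=1$ if $q=p$. By Hölder's inequality and (A2), the right side is at most $C\|T_\sigma\|\,\|g\|_p^q$. Now use (8) with $\theta=q\delta/2$ and with $\theta=3q\delta/2$, and take the smaller bound. ∎

*Proof of the bound in Theorem 2(i).* Let $N$ be $\|\cdot\|_p$ or one of the $N_{\tau,q}$. In each case $N(g)=\|\Lambda g\|_p$ for a linear map $\Lambda$ into a Hilbert-valued $L^p$ space. For $q=2$ the Hilbert space is $L^2(\eta\tau\beta_\tau\mu)$. For $q=p$ the variable $a$ is part of the underlying measure space. Write
$$\ell(s)=\|\Lambda R_s\|_{p\to p},\qquad[N]_t=\big(\mathbb E\,N(e_t)^p\big)^{1/p}.$$

Factor $S^{s-1}=R_sU_sR_s$, apply (A1) to $\Lambda R_sU_s$, and then use (3). For $q\in\{2,p\}$ this gives
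$$\Big\|\Big(\int|\Lambda S^{s-1}P_ag|^q\,d\mu(a)\Big)^{1/q}\Big\|_p\le C\ell(s)(\eta s)^{-1/q}N_{s,q}(g).\tag{9}$$

Apply $\Lambda$ to (7), use (A4) at each point of the underlying measure space, and integrate. Dropping the centering term $T$ costs a factor of at most two in each conditional $L^q$ norm. The triangle inequality in $L^{p/q}$, followed by (9) with $s=t-j$ and $\eta^{1-1/q}\le\sqrt\eta$, yields
$$[N]_t\le C\ell(t+1)+C\sqrt\eta\sum_{q\in\{2,p\}}\Big(\sum_{s=1}^t\frac{\ell(s)^q}{s}\,[N_{s,q}]_{t-s}^q\Big)^{1/q}.\tag{10}$$

We prove by induction on $t$ that, for a constant $M$ depending only on $p$,
$$[N_{\tau,q}]_t\le M\Big(\frac\tau{t+1}\Big)^\delta\qquad\text{for all }\tau\ge1,\ q\in\{2,p\}.\tag{11}$$
Assume (11) at all earlier times, and take $N=N_{\tau,2}$ or $N=N_{\tau,p}$ in (10). By Lemma 5, the sum over $s$ is at most
$$CM^q\tau^{q\delta}\sum_{s=1}^t\frac{d(\tau/s)^q}{s\,(t+1-s)^{q\delta}}\le CM^q\Big(\frac\tau{t+1}\Big)^{q\delta}.$$
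For $s\le(t+1)/2$ we used $\sum_{s\ge1}d(\tau/s)^q/s\le C$. For larger $s$ we used $d\le1$ and $q\delta\le1/2$. Thus
$$[N]_t\le C_1(1+\sqrt\eta\,M)\Big(\frac\tau{t+1}\Big)^\delta,$$
and this includes the case $t=0$, where the sum is empty. The induction closes with $M=2C_1$ and $\eta\le M^{-2}$.

Finally take $N=\|\cdot\|_p$, for which $\ell\le C$. By (11), the sum over $s$ in (10) is at most
$$C\sum_{s=1}^ts^{q\delta-1}(t+1-s)^{-q\delta}\le C .$$
Hence $\sup_t\mathbb E\|e_t\|_p^p\le C$. ∎

### C.3. Convergence of the Iterates

We first recall the $H^2$ argument, which is valid for all $\eta\in(0,2)$; compare [11]. Let $\Pi$ be the orthogonal projection onto $\ker T$. Then $f_\infty=f-\Pi f$, and $\Pi e_j=\Pi f$ almost surely. The identity $\|e_{j+1}\|_2^2=\|e_j\|_2^2-\eta(2-\eta)\|P_{a_j}e_j\|_2^2$ gives
$$\eta(2-\eta)\sum_{j\ge0}\mathbb E\langle Te_j,e_j\rangle\le\|f\|_2^2 .\tag{12}$$

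Starting (7) at time $j$, we get
$$\mathbb E\|e_t-S^{t-j}e_j\|_2^2\le\eta^2\sum_{i\ge j}\mathbb E\langle Te_i,e_i\rangle .$$
Also $S^{t-j}e_j\to\Pi f$ as $t\to\infty$. Letting $t\to\infty$ and then $j\to\infty$ shows that $\mathbb E\|e_t-\Pi f\|_2^2\to0$. The convergence is also almost sure, because $\|e_t-\Pi f\|_2$ is nonincreasing.

*Proof of the convergence in Theorem 2(i).* The projection $\Pi$ is the strong limit of $R_s$. By Lemma 1 and Fatou's lemma, it is bounded on every $H^r$, $2<r<\infty$. Fix an exponent $r>p$ that also satisfies the hypothesis, and decrease $\eta_p$ so that Section C.2 applies to both $p$ and $r$. For polynomial $f$, Hölder's inequality between the exponents $2$ and $r$ gives $\mathbb E\|e_t-\Pi f\|_p^p\to0$. The general case follows by density and the uniform bound in $H^p$. ∎

## Appendix D. Lower Bound Proofs

### D.1. Two Model Operators

Let $J_1$ and $J_0$ be the positive operators whose quadratic forms are $\frac1{2\pi}\int|g|^2|dz|$ over the upper half circle and over $(-1,1)$, respectively. We use their classical diagonalization; compare [15]. For $|\operatorname{Im}u|<\pi/2$, set
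$$\tilde g(u)=\frac{g(\tanh(u/2))}{\cosh(u/2)},\qquad\hat g(\zeta)=\int_{\mathbb R}\tilde g(x)e^{-i\zeta x}\,dx,\qquad b=b(p)=\frac12-\frac1p .$$
A change of variables gives
$$\|g\|_p^p=\frac{2^{-p/2}}{2\pi}\sum_\pm\int_{\mathbb R}|\tilde g(x\pm i\pi/2)|^p(\cosh x)^{pb}\,dx,\tag{13}$$
where the sign $+$ corresponds to the upper half circle. This formula also holds for $p=2$.

By the Paley–Wiener theorem, $g\mapsto\hat g$ is a multiple of a unitary map from $H^2$ onto $L^2(2\cosh(\pi\xi)\,d\xi)$. The forms of $J_1$ and $J_0$ correspond to the weights $e^{-\pi\xi}$ and $1$. So these operators multiply $\hat g$ by
$$m_1(\xi)=\frac1{1+e^{2\pi\xi}},\qquad m_0(\xi)=\frac1{2\cosh\pi\xi}.$$

The estimate $|g(z)|\le(1-|z|^2)^{-1/p}\|g\|_p$ becomes
$$|\tilde g(x+iy)|\le C_ye^{-b|x|}\|g\|_p .\tag{14}$$
Hence for $g\in H^p$ the function $\hat g$ is holomorphic in $|\operatorname{Im}\zeta|<b$, and $|\hat g(\zeta)|\le C_\zeta\|g\|_p$ there.

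**Lemma 6.** *Let $(J,p_*)$ be one of $(J_1,4)$, $(J_1^2,8/3)$, $(J_0^2,4)$.*

*(i) If $p>p_*$ and $0\ne g\in H^p$, then $\|e^{-\tau J}g\|_p\to\infty$ as $\tau\to\infty$.*

*(ii) If $p=p_*$, then $\sup_{\tau>0}\|e^{-\tau J}\|_{p\to p}=\infty$.*

*Proof.* The symbol $m$ of $J$ is holomorphic and bounded on closed substrips of $|\operatorname{Im}\zeta|<1/2$. It satisfies $m(\zeta)\sim e^{-\gamma\zeta}$ as $\operatorname{Re}\zeta\to+\infty$, with $\gamma=2\pi,4\pi,2\pi$ respectively. In each case $\gamma\,b(p_*)=\pi/2$, and the formulas for $m_0$ and $m_1$ show that $\operatorname{Re}m\ge0$ on the line $\operatorname{Im}\zeta=b(p_*)$.

(i) Choose $\zeta$ with imaginary part slightly above $b(p_*)$, with large real part, and with $\hat g(\zeta)\ne0$. Then $\operatorname{Re}m(\zeta)<0$. If $e^{-\tau J}g\in H^p$, analytic continuation gives
$$e^{-\tau\operatorname{Re}m(\zeta)}|\hat g(\zeta)|\le C_\zeta\|e^{-\tau J}g\|_p ,$$
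and otherwise the right side is infinite.

(ii) Suppose the supremum is $C_0<\infty$. Let $\varphi$ be a polynomial times $e^{-x^2}$. For $x_0,\xi_0>0$, define $g\in H^p$ by
$$\tilde g(x_0+u-i\pi/2)=e^{i(\xi_0+ib)u}\varphi(u).$$
At the points $x_0+x\mp i\pi/2$, the modulus of $\tilde g$ is $e^{-bx}|\varphi(x)|$ and $e^{-bx-\pi\xi_0}|\varphi(x+i\pi)|$, respectively.

Let $h=e^{-\tau J}g$. Moving its Fourier integral to the line $\operatorname{Im}\zeta=b$ gives
$$|\tilde h(x_0+x-i\pi/2)|=e^{-bx}|\Psi\varphi(x)|,$$
where $\Psi$ is the Fourier multiplier with symbol $\exp(-\tau m(\xi+\xi_0+ib))$. Insert these expressions into (13), divide by $e^{pbx_0}$, and let $x_0\to\infty$. We obtain
$$\|\Psi\varphi\|_{L^p(\mathbb R)}^p\le C_0^p\Big(\|\varphi\|_{L^p(\mathbb R)}^p+e^{-p\pi\xi_0}\|\varphi(\cdot+i\pi)\|_{L^p(\mathbb R)}^p\Big).$$

Now take $\tau=\rho e^{\gamma\xi_0}$ and let $\xi_0\to\infty$. The symbols have modulus at most one and converge pointwise to $\exp(i\rho e^{-\gamma\xi})$. By Fatou's lemma and density, this multiplier has norm at most $C_0$ on $L^p(\mathbb R)$ for every $\rho>0$. This contradicts (A6). ∎

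### D.2. Sharpness of the Exponents

Take $n$ equally spaced points on the curve that defines $J_i$, and multiply them by $r<1$. Let $c_n=1/(2n)$ for $i=1$ and $c_n=1/(\pi n)$ for $i=0$. For fixed $r$, the operators $c_nW$ are Riemann sums that converge in norm to $D_rJ_iD_r$, where $D_rg(z)=g(rz)$.

We may therefore let $r=r_n\to1$ so slowly that the resulting samples $Z_n$ satisfy
$$X_n:=c_nW\longrightarrow J_i\ \text{ strongly},\qquad\sup_n\|X_n\|<\infty .\tag{15}$$
Consequently $\phi_n(X_n)\to\phi(J_i)$ strongly whenever continuous functions $\phi_n$ converge to $\phi$ locally uniformly on $[0,\infty)$.

For $i=1$, let $\mu_n$ be the uniform measure on $Z_n$. Then $T_{\mu_n}=\varepsilon_nX_n$, where $\varepsilon_n=2(1-r_n^2)\to0$.

*Proof of Theorem 2(ii).* For $\mu=\mu_n$ and $t=\lfloor\tau/(\eta\varepsilon_n)\rfloor$,
$$\mathbb Ef_t=f-(I-\eta\varepsilon_nX_n)^tf\longrightarrow f-e^{-\tau J_1}f\quad\text{in }H^2 .$$
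By Fatou's lemma, a uniform bound in $H^p$ would pass to the limit. This contradicts Lemma 6. ∎

*Proof of Theorem 3(ii).* Use $i=0$ for real samples and $i=1$ otherwise. Let $\eta_n$ be the step size assigned to $Z_n$. The operator $J_i$ is not Hilbert–Schmidt, so (15) forces $\|X_n\|_F\to\infty$. Hence
$$\theta_n:=\eta_n/c_n^2\le\|c_nA\|_F^{-2}\le\|X_n\|_F^{-2}\to0 .$$
For $t=\lfloor\tau/\theta_n\rfloor$, formula (5) reads $\mathbb Eg_t=\phi_n(X_n)f$, where
$$\phi_n(x)=\Big[1-\big(1-\theta_n(x+\lambda c_n)^2\big)^t\Big]\frac x{x+\lambda c_n}\longrightarrow1-e^{-\tau x^2}$$
locally uniformly on $[0,\infty)$. Fatou's lemma and Lemma 6 again exclude a uniform bound. ∎

### D.3. Almost Sure Divergence

Let $\mathcal B_j$ be the set of Blaschke products of degree at most $j$ with zeros in $|z|\le1-1/j$. It is compact in $H^2$. We show that a small perturbation of any finite sampling measure produces a large iterate with high probability.

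**Lemma 7.** *Let $\nu$ be a finitely supported probability measure on $\mathbb D\setminus\{0\}$, let $0<\chi<1$, and let $j\ge2$. For all large $n$, sampling from $(1-\chi)\nu+\chi\mu_n$ gives*
$$\mathbb P\Big(\max_{t\le n/\varepsilon_n}\|e_t\|_{4+1/j}>j\Big)\ge1-\frac1j$$
*for every target in $\mathcal B_j$ and every $\eta\in[1/j,2-1/j]$.*

*Proof.* Suppose this fails along a subsequence, with step sizes $\eta_n$ and targets $f^{(n)}$. We may assume that $f^{(n)}\to f\in\mathcal B_j$ in $H^2$. Put
$$p=4+1/j,\qquad T_n=(1-\chi)T_\nu+\chi\varepsilon_nX_n,\qquad S_n=I-\eta_nT_n .$$
Let $\Theta$ be the Blaschke product of $\operatorname{supp}\nu$, and let $\Pi$ be the orthogonal projection onto $\ker T_\nu=\Theta H^2$.

*Step 1: the mean.* Let $Q_n=T_n/(\chi\varepsilon_n)$. For fixed $h\in H^2$, put $h_n=(I+Q_n)^{-1}h$. The equation for $h_n$ shows that $T_\nu h_n=O(\varepsilon_n)$. Since $T_\nu$ has finite rank, $(I-\Pi)h_n\to0$. Projecting the same equation gives $(I+\Pi X_n\Pi)\Pi h_n=\Pi h+o(1)$. Thus
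$$(I+Q_n)^{-1}\to(I+\Pi J_1\Pi)^{-1}\Pi\quad\text{strongly}.$$

Applying the continuous function $y\mapsto e^{-\tau(1/y-1)}$ on $[0,1]$ gives $e^{-\tau Q_n}\to e^{-\tau\Pi J_1\Pi}\Pi$ strongly. Also, $(1-x)^l-e^{-lx}\to0$ uniformly on $[0,2-1/j]$ as $l\to\infty$. It follows that
$$S_n^{l_n}\to e^{-\tau\Pi J_1\Pi}\Pi\ \text{ strongly}\qquad\text{whenever }l_n\chi\eta_n\varepsilon_n\to\tau>0 .\tag{16}$$

Write $\Pi f=\Theta g$. The function $g$ is bounded, because $f-\Pi f$ is a finite combination of kernels. It is nonzero, because the kernels $k_a$ with $a\ne0$ vanish at infinity and a finite Blaschke product does not. Multiplication by $\Theta$ preserves the form of $J_1$, so
$$e^{-\tau\Pi J_1\Pi}\Pi f=\Theta e^{-\tau J_1}g .$$

By Lemma 6(i) and duality, there are $\tau>0$ and a polynomial $v_0$ with $\|v_0\|_{p/(p-1)}\le1$ and $|\langle e^{-\tau J_1}g,v_0\rangle|>j$. Set $v=\Theta v_0$ and $t_n=\lfloor\tau/(\chi\eta_n\varepsilon_n)\rfloor$. By (16), $\mathbb E\langle e_{t_n},v\rangle$ converges to a number of modulus greater than $j$.

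*Step 2: the variance.* By (7), the inequality $|\langle P_ae,h\rangle|\le\|P_ae\|_2\|P_ah\|_2$, and (12),
$$\operatorname{Var}\langle e_{t_n},v\rangle\le2j\,\max\big\{\|P_aS_n^lv\|_2^2:\ l\le t_n,\ a\in Z_n\cup\operatorname{supp}\nu\big\}.$$
We show that this maximum tends to zero. For $a\in\operatorname{supp}\nu$,
$$(1-\chi)\nu(\{a\})\|P_aS_n^lv\|_2^2\le\langle T_nS_n^lv,S_n^lv\rangle\le\langle T_nv,v\rangle=O(\varepsilon_n).$$

For $a\in Z_n$, note that $P_a\to0$ strongly as $|a|\to1$. So it suffices to show that every sequence $S_n^{l_n}v$ with $l_n\le t_n$ has a norm-convergent subsequence. Pass to a subsequence on which $l_n\chi\eta_n\varepsilon_n$ converges. If the limit is positive, use (16). If it is zero, use
$$\|S_n^{l_n}v-v\|_2^2\le2l_n\eta_n\langle T_nv,v\rangle\to0 .$$

By Chebyshev's inequality, $\|e_{t_n}\|_p\ge|\langle e_{t_n},v\rangle|>j$ with probability tending to one. Since $t_n\le n/\varepsilon_n$ for large $n$, this is a contradiction. ∎

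*Proof of Theorem 4.* Start with $\nu_1=\delta_{1/2}$ and $s_1=1$. For $j\ge2$, let $\chi_j=2^{-j}/\max_{i<j}s_i$. Choose $n_j\ge j$ so that Lemma 7 holds for
$$\nu_j=(1-\chi_j)\nu_{j-1}+\chi_j\mu_{n_j},$$
and put $s_j=\lceil n_j/\varepsilon_{n_j}\rceil$.

The measures $\nu_j$ converge in total variation to a discrete probability measure $\mu$, at distance at most $2^{-j}/s_j$ from $\nu_j$. The first $s_j$ samples from $\mu$ and from $\nu_j$ can thus be coupled to agree with probability at least $1-2^{-j}$. For a fixed finite Blaschke product $f$ and fixed $\eta\in(0,2)$, it follows that for all large $j$,
$$\mathbb P\Big(\sup_t\|e_t\|_{4+1/j}>j\Big)\ge1-\frac1j-2^{-j}.$$
Almost surely, infinitely many of these events occur. Then $\sup_t\|f_t\|_p=\infty$ for every $p>4$.

If $T_\mu g=0$, then $g$ vanishes on every $Z_{n_j}$. By (15), $J_1g=0$, and so $g=0$. Hence $f_\infty=f$, and Section C.3 gives $\|f_t-f\|_2\to0$ almost surely. ∎

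### D.4. Exponential Overshoot

*Proof of Theorem 5.* As in Lemma 6(i), fix $\zeta$ with $0<\operatorname{Im}\zeta<b$, $\operatorname{Re}m_1(\zeta)<0$ and $\hat f(\zeta)\ne0$. For $h>0$ and $0<y<\pi/2$, let
$$u_j=jh+iy,\qquad z_j=\tanh(u_j/2),\qquad\Phi(g)=\sum_{j\in\mathbb Z}\tilde g(u_j)e^{-i\zeta jh}.$$
By (14), $\Phi$ is bounded on $H^p$. Direct substitution gives
$$\widetilde{P_{z_j}g}(u)=\tilde g(u_j)\frac{\cos y}{\cosh((u-\bar u_j)/2)} .$$
Therefore
$$\Phi(P_{z_j}g)=\Gamma\,\tilde g(u_j)e^{-i\zeta jh},\qquad\Gamma=\sum_{l\in\mathbb Z}\frac{e^{-i\zeta lh}\cos y}{\cosh(lh/2+iy)} .$$

As $h\to0$, convergence of Riemann sums and a contour shift give
$$h\Gamma\to2\pi\cos y\,\frac{e^{-2y\zeta}}{\cosh\pi\zeta},\qquad h\Phi(f)\to e^{-y\zeta}\hat f(\zeta).$$
Moreover, $e^{-2y\zeta}/\cosh\pi\zeta\to2m_1(\zeta)$ as $y\to\pi/2$. We can thus fix $y$ and then $h$ so that $\operatorname{Re}\Gamma=-2c_1<0$ and $\Phi(f)\ne0$.

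Sample uniformly from the $n$ points $z_j$ with $-n/2<j\le n/2$, and write $E_t=\mathbb Ee_t$. By (14), the omitted indices contribute at most $Ce^{-2c_2n}\|g\|_p$ to $\Phi(g)$, for some $c_2>0$. Hence
$$|\Phi(E_{t+1})|\ge\Big(1+\frac{2c_1\eta}n\Big)|\Phi(E_t)|-\frac{C\eta}ne^{-2c_2n}\|E_t\|_p ,$$
with constants independent of $n$ and $\eta$.

Let $t_*=\lceil n^2/\eta\rceil$. If $\|E_t\|_p>e^{c_2n}$ for some $t\le t_*$, the theorem follows. Otherwise, for large $n$ the last term is at most $c_1\eta|\Phi(f)|/n$ at every step. By induction,
$$|\Phi(E_{t_*})|\ge(1+c_1\eta/n)^{t_*}|\Phi(f)|\ge e^{c_1n/2}|\Phi(f)| .$$
Since $\Phi$ is bounded on $H^p$ and $\mathbb Ef_t=f-E_t$, the theorem follows in this case too. ∎
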